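# A Short Proof of Universal Approximation With Fuzzy ART and Fuzzy ARTMAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic question about a neural network architecture is which functions it can approximate. Verzi, Heileman, Georgiopoulos and Anagnostopoulos gave a universal approximation theorem in $L^p$ for Fuzzy ART followed by a layer of perceptrons, and for Fuzzy ARTMAP. This paper gives a shorter proof, which never determines the region on which a node is active. If every node stores a single point and the points are spread finely enough, then two inputs that activate the same node are close together. Nothing else about the network is needed. The proof covers all input and output dimensions, every choice parameter, and every fixed vigilance below one.

**Keywords:** Adaptive Resonance Theory, Nearest Neighbor Rule, Neural Networks, Universal Function Approximation.

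## I. Introduction

The classical universal approximation theorems concern sigmoidal networks [1], [2] and radial basis function networks [3]. Verzi et al. [4] gave such a theorem for Fuzzy ART [5] with an output layer, and for Fuzzy ARTMAP [6]. Their argument, written out for one input dimension, makes each node compute the indicator function of a dyadic interval. It then selects a coefficient for each interval by measuring its intersections with the level sets of the target. Sasu and Andonie later surveyed approximation by ARTMAP networks [7] and proved a theorem for a different, Bayesian architecture [8]. We know of no proof for the two original architectures other than that of [4].

In this paper we prove the theorem of [4] using nodes that each store one point. The ingredients are familiar. That such nodes compete by city-block distance is part of the standard geometry of Fuzzy ART [5], [9], and their comparison with the uncommitted node is the commitment test of [9]. Gottlieb, Kontorovich and Nisnevitch [10] use the observation that prototypes spread more finely than the gap between classes classify correctly. We create such a gap by shrinking measurable sets to compact ones, as in the usual proof of Lusin's theorem, which Cybenko [1] applied to decision regions. Wu and Xiu [11] approximate by nearest prototypes with threshold networks. Our contribution is to combine these ideas so that both the indicator lemma and the coefficient construction of [4] become unnecessary.

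We first define the two architectures. We then prove the theorem for Fuzzy ART, transfer it to Fuzzy ARTMAP, and close by comparing the proof with the original.

## II. Fuzzy ART and Fuzzy ARTMAP

The architectures are those used in [4]. Inputs lie in $X=[0,1]^m$, with Lebesgue measure $\mu$. For vectors, $|\cdot|$ is the $\ell_1$ norm and $\wedge$ is the coordinatewise minimum. For $f:X\to\mathbb R^d$, we write $\|f\|_p=(\int_X|f|^p\,d\mu)^{1/p}$.

### A. Fuzzy ART

**Fuzzy ART Input Data.** An input $x$ is complement coded as
$$I(x)=(x_1,\dots,x_m,1-x_1,\dots,1-x_m),$$
so that $|I(x)|=m$.

**Fuzzy ART Structure.** The category layer $F_2$ has committed nodes $1,\dots,N$, with templates $w_j\in[0,1]^{2m}$. It also has an uncommitted node $N+1$, whose template consists of ones. The module has a choice parameter $\alpha>0$ and a vigilance parameter $\rho\in[0,1]$.

**Fuzzy ART Algorithm.** On input $x$, node $j$ receives the score

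$$
T_j(x)=\begin{cases}\dfrac{|I(x)\wedge w_j|}{\alpha+|w_j|}, & \text{if } |I(x)\wedge w_j|\ge\rho m,\\[2mm] 0, & \text{otherwise.}\end{cases}\tag{1}
$$

The condition in (1) is the vigilance test. The uncommitted node always passes it and scores $m/(\alpha+2m)$. The *winner* $J(x)$ is the node with the highest score, ties going to the lowest index. Since $J$ is determined by finitely many comparisons of Borel functions, it is measurable. Node $j$ outputs $y_j(x)=1$ if it wins, and $y_j(x)=0$ otherwise.

**Fuzzy ART Category Template.** During fast learning, the winner's template $w_J$ is replaced by $I(x)\wedge w_J$. A node that has learned just one point $c$ therefore has the *point template* $I(c)$. Templates are held fixed when the network is evaluated.

**Modified Fuzzy ART.** The modified network feeds the committed nodes into $d$ linear perceptrons. If $v_j\in\mathbb R^d$ is the vector of weights leaving node $j$, then whenever the winner is committed the output is

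$$s(x)=\sum_{j=1}^N v_j\,y_j(x)=v_{J(x)}.\tag{2}$$

### B. Fuzzy ARTMAP

Fuzzy ARTMAP has an A-side Fuzzy ART module for inputs and a B-side module for labels in $[0,\infty)^d$. Its MAP field links each committed A-side node $j$ to exactly one B-side node $k$, by setting $w^{AB}_{jk}=1$ and the rest of row $j$ to zero. The prediction at $x$ is the label stored in the B-side node linked to $J(x)$. There is no prediction if the uncommitted node wins. As in the construction of [4], B-side templates store labels without complement coding.

## III. Main Results

Fix any $\alpha>0$ and $0\le\rho<1$. The proof has two steps. We first arrange that the winner always stores a point near the input. We then choose output weights that reproduce a simple function exactly, outside a set of small measure.

From measure theory we use the dominated convergence theorem and the inner regularity of Lebesgue measure [12, Theorems 1.34 and 2.20]. Inner regularity says that for each measurable $E\subset X$ and each $\eta>0$, there is a compact $K\subset E$ with $\mu(E\setminus K)<\eta$. No density theorem is assumed.

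**Lemma 1:** For every $\delta>0$ there are points $c_1,\dots,c_N\in X$ such that, in the module with templates $w_j=I(c_j)$, every $x\in X$ has a committed winner and $|x-c_{J(x)}|\le\delta$.

*Proof.* Decreasing $\delta$ strengthens the claim, so we may assume

$$m-\delta>\rho m\qquad\text{and}\qquad\frac{m-\delta}{\alpha+m}>\frac{m}{\alpha+2m},\tag{3}$$

since both strict inequalities hold at $\delta=0$. Let $c_1,\dots,c_N\in X$ be any points that come within $\delta$ of every point of $X$, for example a fine grid. Summing $\min(a,b)+\min(1-a,1-b)=1-|a-b|$ over the coordinates gives

$$|I(x)\wedge I(c_j)|=m-|x-c_j|.\tag{4}$$

Given $x$, take $j$ with $|x-c_j|\le\delta$. By (3) and (4), node $j$ passes the vigilance test and outscores the uncommitted node. Hence the winner $J=J(x)$ is committed, and

$$\frac{m-|x-c_J|}{\alpha+m}\ \ge\ T_J(x)\ \ge\ T_j(x)\ \ge\ \frac{m-\delta}{\alpha+m}.$$

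Thus $|x-c_J|\le\delta$. $\Diamond$

**Theorem 1:** Let $1\le p<\infty$, $f\in L^p([0,1]^m;\mathbb R^d)$ and $\epsilon>0$. There is a modified Fuzzy ART network, with the given $\alpha$ and $\rho$, in which every input has a committed winner and whose output $s$ satisfies $\|f-s\|_p<\epsilon$.

*Proof.* Truncate each coordinate of $f$ to $[-n,n]$ and round it toward zero to a multiple of $1/n$. The resulting simple functions $\phi_n$ tend to $f$ pointwise, with $|f-\phi_n|\le|f|$. By dominated convergence, one of them, $\phi$, satisfies $\|f-\phi\|_p<\epsilon/2$. Let $a_1,\dots,a_r$ be its distinct values, and put $M=\max_{k,l}|a_k-a_l|$.

By inner regularity, choose compact sets $K_k\subset\phi^{-1}(a_k)$ so that $Z=X\setminus\bigcup_kK_k$ satisfies $M\mu(Z)^{1/p}<\epsilon/2$. These finitely many compact sets are disjoint. Hence there is $\delta>0$ such that points of different $K_k$ are more than $2\delta$ apart.

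Take the module of Lemma 1 for this $\delta$. Two inputs with the same winner are at most $2\delta$ apart, so no node wins in two different sets $K_k$. Put $v_j=a_k$ if node $j$ wins somewhere in $K_k$, and $v_j=a_1$ if it wins in none of these sets. By (2), $s=\phi$ outside $Z$, and $|s-\phi|\le M$ on $Z$. Therefore

$$\|f-s\|_p\le\|f-\phi\|_p+M\mu(Z)^{1/p}<\epsilon.\qquad\Diamond$$

The case $m=d=1$ gives Theorem 1 of [4]. The approximation from below sought there also follows: if $f\ge0$, then $s=\phi\le f$ outside $Z$, and $\mu(Z)$ can be made as small as we please.

### A. Universal Approximation With Fuzzy ARTMAP

The output layer above only looks up one of finitely many values, and the MAP field can do the same.

**Corollary 1:** If $f$ in Theorem 1 takes values in the label space $[0,\infty)^d$, then there is a Fuzzy ARTMAP network that makes a prediction $s(x)$ at every $x\in X$ and satisfies $\|f-s\|_p<\epsilon$.

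*Proof.* The values $a_1,\dots,a_r$ in the proof of Theorem 1 now lie in $[0,\infty)^d$. Use the module from that proof as the A-side, and give the B-side the templates $a_1,\dots,a_r$. Set $w^{AB}_{jk}=1$ if $v_j=a_k$, and $w^{AB}_{jk}=0$ otherwise. The $a_k$ are distinct, so each committed A-side node has exactly one link. The prediction at $x$ is $v_{J(x)}$, which is the output in Theorem 1. $\Diamond$

If $f$ takes values in $[0,1]^d$, then so does $\phi$, and the B-side may be complement coded as in [6]. Its templates are then $I(a_k)$, and the label is read from the first $d$ coordinates.

## IV. Concluding Remarks

The argument of [4] determines exactly where each node is active. This requires dyadic templates, a vigilance matched to their size, and a reversed numbering of the nodes to settle ties at shared endpoints. Lemma 1 replaces these with the identity (4) and one comparison of scores. It works for any sufficiently fine set of points, in any order and any dimension. It also accounts for the uncommitted node, which is left out of the competition in the proof in [4].

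The argument of [4] then couples a partition of the domain to a partition of the range, and takes a minimum over the level sets that meet an interval in measure at least $\epsilon/2^n$. This step needs repair as written. For $f(x)=2x/\epsilon$ and $n>2/\epsilon$, every level set in [4, Eq. (13)] has measure at most $\epsilon/2^{n+1}$, so the minimum is over the empty set. Quoting the density of dyadic step functions would repair it, but would move the approximation argument into a citation and still require the indicator lemma. In our proof, each node just copies the one value it encounters on the compact sets.

Lemma 1 has two further consequences. First, if $f$ is continuous, the weights $v_j=f(c_j)$ give

$$\sup_{x\in X}|f(x)-s(x)|\le\sup_{|x-x'|\le\delta}|f(x)-f(x')|,$$

so the approximation is uniform as $\delta\to0$. Second, if we are free to choose the vigilance, ordinary training produces a suitable module. Take $\delta$ small enough for the second inequality in (3), and set $\rho=1-\delta/m$. The first inequality becomes an equality, which still suffices for the vigilance test. Let the $c_j$ be a maximal set of points of $X$ at mutual distances greater than $\delta$. This set is finite by compactness, and comes within $\delta$ of every input by maximality. Present its points once each to an untrained module. By (4), each point fails the vigilance test at every node committed so far, and so commits a new node with template $I(c_j)$.

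The curse of dimensionality remains, as it does in [4]: for $\delta$ satisfying (3), a regular grid in Lemma 1 uses $\lceil m/(2\delta)\rceil^m$ nodes. We make no claim that the networks are small, or that training on arbitrary data will find them.
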